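# Optimal Approximation of Revision Times in Adaptive Two-stage Capacity Expansion with Substitutable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem Definition:*** In adaptive two-stage stochastic programming, the plan for each resource may be revised once, at a date announced in advance. We ask how well these dates and the accompanying policy can be chosen in polynomial time. We study capacity expansion with divisible capacity and linear acquisition costs.

***Methodology/results:*** For substitutable resources, we determine the best attainable fraction $\rho(m)$ of the optimal net present value, where $m$ is the profit margin of an optimal policy. For fixed $m$ and fixed accuracy, a randomized algorithm attains this fraction, up to an additive tolerance. It needs only a conditional simulator. Its running time is polynomial in the horizon, the number of resources, and the ratio of the data bounds to the tolerance. Exceeding $\rho(m)$ by a constant is NP-hard, even for generation expansion on an explicit scenario tree. For a single resource with a given number of revisions and piecewise-linear benefits on an explicit tree, the threshold is exactly $1/2$, with no condition on the margin.

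***Managerial implications:*** Revision dates for substitutable resources can be chosen with a guarantee, without constructing a scenario tree. When margins are thin, the guarantee comes from making smaller commitments at each revision. At a margin of 10%, the threshold is still above one quarter.

## 1. Introduction

Contracts and construction lead times often prevent a planner from changing an expansion plan in every period. Basciftci, Ahmed and Gebraeel (2019) introduced adaptive two-stage stochastic programming for such settings. Each resource follows a fixed plan until its own revision date. It then follows a second plan, which may depend on everything observed up to that date. The dates are chosen at the outset.

Two difficulties arise in solving this model. With $I$ resources and $T$ periods, there are $T^I$ choices of dates. Moreover, fixed dates still leave a program with as many as $I+1$ decision stages, whose scenario tree can be exponentially large.

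The algorithms of Basciftci et al. trade speed against accuracy. Two of them select dates from linear relaxations and have instance-dependent error bounds. The third has a small additive error, but solves a mixed-integer program to find the dates. All three work on the full tree. This leaves open what an efficient algorithm can guarantee. Our contributions are as follows.

1. **An optimal guarantee for substitutable resources.** Suppose capacity is divisible and an optimal policy has net present value at least $m$ times its gross benefit. We attain the fraction
$$
\rho(m)=\max_{L\in\mathbb N}\ \frac1L\left(1-\frac{\mathbb E(\Pi_1-L)^+}{m}\right) \tag{1}
$$
of that value, up to any fixed relative error and an additive tolerance. Here $\Pi_K$ denotes a Poisson variable with mean $K$. The uncertainty may have arbitrary dependence over time and is accessed only by conditional simulation. For fixed $m$ and bounded data, the running time is polynomial in $I$ and $T$.

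2. **Matching hardness.** Improving on (1) by any constant is NP-hard. The two bounds also match when the algorithm is allowed any fixed number of revisions per resource. They give the threshold for total cost when not expanding costs at most a fixed multiple of the optimum.

3. **The single-resource problem.** For one resource with $K$ announced revisions and piecewise-linear benefits on an explicit tree, we give a randomized $1/2$-approximation of net present value. Any larger constant is NP-hard, even with a constant price. The same threshold holds for choosing $K$ exercise dates in optimal stopping.

4. **Limits of approximation.** Without further conditions, neither total cost nor the gain over the two-stage solution can be approximated within any factor, unless P = NP. The same holds for net present value if resources can be complements.

Section 2 discusses related work, and Section 3 gives the model. Section 4 states the thresholds, Section 5 presents the algorithms, and Section 6 concludes. The proofs are in Appendices A and B.

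## 2. Literature Review

Huang and Ahmed (2009) bound the value of multi-stage over two-stage capacity planning. Zou et al. (2018) study policies that are fully adaptive only up to a given stage. Basciftci et al. (2019) make the revision dates decision variables and prove their generic model NP-hard. Kayacık et al. (2024) allow several announced revisions and develop exact decomposition methods. Wang et al. (2026) let revision dates depend on the scenario, and obtain hardness results and integer formulations for that different model. To our knowledge, no approximation threshold was known for dates announced in advance.

For fixed dates, sampling a scenario tree leads to bounds that are exponential in the number of stages (Shapiro 2006, Swamy and Shmoys 2012). Cetin et al. (2025) and Zhang and Jaillet (2025) avoid building the tree by evaluating gradient iterates recursively, only at the histories where they are needed. We borrow this way of representing a policy. Their gradient methods solve convex programs, whereas the choice of dates is combinatorial. In our method, the depth of the recursion depends only on the relative accuracy and the number of revisions.

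Our objective is a submodular benefit minus a linear cost. For indivisible items under a matroid constraint, Sviridenko et al. (2017) obtain essentially $(1-1/e)B-C$ against a solution with benefit $B$ and cost $C$. Feldman (2021) obtains this by varying the objective of the continuous greedy method of Calinescu et al. (2011) over time. Stopping that method early gives $(1-e^{-\tau})B-\tau C$ for $\tau\le1$. At the best $\tau$, this is about a fraction $m/2$ of $B-C$ when $m$ is small. Divisibility raises the fraction to order $\ln\ln(1/m)/\ln(1/m)$.

Our algorithm uses Feldman's time-varying objective, together with one no-regret learner per resource as in Streeter et al. (2009). Its simplest case corresponds to the cost-scaled greedy rule of Nikolakaki et al. (2021). Its analysis couples several scales in the way that Chekuri et al. (2024) analyze unions of matroids.

Truncated Poisson expectations also determine the thresholds for concave coverage problems (Barman et al. 2021). Like that work, our first hardness theorem builds on Feige (1998). The single-resource result uses the classical link between irreversible investment and optimal stopping (Baldursson and Karatzas 1997) and a rounding in the style of Alaei (2014). Its hardness proof embeds the standard two-reward example for prophet inequalities, using random padding as in Feige and Kilian (2000).

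## 3. Problem Formulation and Complexity

### 3.1. Formulation

Uncertainty is described by a finite scenario tree with filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, where $\mathcal F_1$ is trivial. Node $n$ has period $t_n$, probability $p_n$, parent $n^-$, and path $\mathcal P(n)$ from the root.

Let $x_{it}\ge0$ be the amount of resource $i$ acquired in period $t$, at unit price $a_{it}\ge0$. Cumulative new capacity $X\in\mathbb R_+^I$ yields the operating benefit $f_t(X)$ in period $t$, with $f_t(0)=0$. Both $a_{it}$ and $f_t$ are $\mathcal F_t$-measurable. Along a scenario, write
$$
F(x)=\sum_{t=1}^T f_t(x_1+\dots+x_t),\qquad c(x)=\sum_{i,t}a_{it}x_{it}.
$$

A policy has *$K$ revisions* if there are deterministic sets $S_i\subseteq\{2,\dots,T\}$, with $|S_i|\le K$, such that $x_{it}$ is $\mathcal F_s$-measurable for the largest $s\le t$ in $S_i\cup\{1\}$. Adaptive two-stage policies are those with $K=1$. The benefit, investment cost and net present value of a policy are
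$$
B(x)=\mathbb EF(x),\qquad C(x)=\mathbb Ec(x),\qquad N(x)=B(x)-C(x).
$$
Its *margin* is $N(x)/B(x)$.

In cost minimization, $f_t$ is the reduction in a nonnegative operating cost. The total cost is then $V_0-N(x)$, where $V_0$ is the expected cost without expansion. We write $V^{ATS}$ and $V^{TS}$ for the optimal total costs with one revision and with none.

**Assumption 1 (Substitutable resources).** Each $f_t$ is nondecreasing and concave. For every $Z\ge0$, the increment $f_t(X+Z)-f_t(X)$ is nonincreasing in $X$.

The function $F$ inherits these properties. The generation expansion model of Basciftci et al. satisfies the assumption. Indeed, consider a subperiod with demand $d$ and curtailment penalty $w$. If resource $i$ has effective unit cost $k_i$ and effective capacity $\mu_i(n_i^0+X_i)$, then merit-order dispatch costs
$$
\int_0^w\Big(d-\sum_{i:k_i\le\theta}\mu_i(n_i^0+X_i)\Big)^+d\theta .
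$$
Each integrand is a convex nonincreasing function of a nonnegative linear form in $X$.

**Assumption 2 (Simulation access).** Given a history and a random seed, we can draw the rest of the scenario from its conditional distribution. We can evaluate $f_t$ and a supergradient of it. All prices and supergradient entries lie in $[0,\Lambda]$, where $\Lambda$ is known.

Running times count these calls and arithmetic operations. We compare against policies whose acquisitions are at most a given number $\bar x$.

### 3.2. The Performance Measure

The following result explains why we measure net present value and require substitutability.

**Proposition 1.** *On explicit trees with $T=5$, the following problems are NP-hard.*

*(a) For generation expansion with $V^{TS}=1$, distinguish $V^{ATS}=0$ from $V^{ATS}=1$.*

*(b) If the $f_t$ are only required to be nondecreasing, concave and piecewise linear, decide whether some adaptive two-stage policy has positive net present value.*

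## 4. Analysis of the Approximation Thresholds

### 4.1. Substitutable Resources

Define
$$
\Psi_K(B,C)=\max_{0\le s\le1}\big\{B\,\mathbb E\min(s\Pi_K,1)-KCs\big\}
=\sup_{L\in\mathbb N}\frac{B\,\mathbb E\min(\Pi_K,L)-KC}{L}.
$$
The two expressions agree because the function of $s$ is continuous, vanishes at $0$, and is linear between consecutive points $1/L$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $K\in\mathbb N$ and $\varepsilon\in(0,1)$. For every $\eta>0$, a randomized algorithm returns a policy $\hat x$ with $K$ revisions such that*
$$
\mathbb E N(\hat x)\ \ge\ \Psi_K\big(B(x^*),C(x^*)\big)-\varepsilon B(x^*)-\eta
$$
*for every adaptive two-stage policy $x^*\le\bar x$. Selecting the dates and executing the policy along a scenario take time polynomial in $I$, $T$ and $\Lambda\bar x/\eta$, with degree $O(K^2/\varepsilon)$. On an explicit tree, the time is polynomial in these quantities, the tree size, $K$ and $1/\varepsilon$.*

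**Theorem 2.** *Fix $K\in\mathbb N$, a rational $\gamma\in(0,1)$, and $\varepsilon>0$. For generation expansion on explicit trees, with $V_0=1$ and with $T$ and $\Lambda$ bounded by constants, it is NP-hard to distinguish the following cases.*

*(a) An optimal adaptive two-stage policy has $B=1$, $C=\gamma$, and acquisitions in $\{0,1\}$.*

*(b) Every policy with $K$ revisions has $N\le\Psi_K(1,\gamma)+\varepsilon$.*

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and an optimal adaptive two-stage policy $x^*$ is bounded by $\bar x$. The following ratios are attainable in expectation, up to an additive $\eta$, in time polynomial in $I$, $T$ and $\Lambda\bar x/\eta$.*

*(a) Fix $m\in(0,1)$ and $\varepsilon>0$. If $x^*$ has margin at least $m$, the ratio for net present value is $\rho(m)-\varepsilon$.*

*(b) Fix $\kappa>1$ and $\varepsilon>0$. If $V_0\le\kappa V^{ATS}$, the ratio for total cost is $\kappa-\Psi_1(\kappa,1)+\varepsilon$. This equals $1+\kappa/e+\varepsilon$ when $\kappa\ge e$.*

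*For rational $m$ and $\kappa$, neither $\rho(m)$ nor $\kappa-\Psi_1(\kappa,1)$ can be improved by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. As $m\to0$, we have $\rho(m)\sim\ln\ln(1/m)/\ln(1/m)$.*

Table 1 compares (1) with the bound for indivisible items from Section 2 and with the fastest version of our algorithm, described in Section 5.1.

**Table 1.** Guaranteed fraction of the optimal net present value, rounded down.

| Margin $m$ | 0.5 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|
| Continuous greedy, stopped early | 0.306 | 0.107 | 0.051 | 0.005 |
| Algorithm 1 with one pass | 0.250 | 0.171 | 0.140 | 0.090 |
| Threshold $\rho(m)$ | 0.396 | 0.294 | 0.255 | 0.186 |

**Remark 1.** A resource with $K$ revisions is equivalent to $K$ identical resources with one revision each. In one direction, add their acquisitions. In the other, assign each interval between revisions to one copy. Copying preserves Assumption 1. Hence the guarantees of Corollary 1 also hold when both the algorithm and the optimum have $K$ revisions, as in Kayacık et al. (2024).

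**Remark 2.** Integer acquisitions cost at most an additional $\sum_i a_{i1}$, the term that also appears in Basciftci et al. (2019). Draw $U$ uniformly from $[0,1)$ at the outset, and replace each cumulative capacity $X_{it}$ by $\lfloor X_{it}+U\rfloor+1$. This keeps the revision dates and lowers no capacity. Expected acquisitions change only by one extra unit of each resource in period 1.

### 4.2. The Single-Resource Problem

Since $\rho(m)\to0$, no constant ratio is possible for all substitutable resources. For identical resources, a constant is possible.

**Theorem 3.** *Consider one resource on an explicit tree, with the number of revisions $K$ part of the input. Let the benefits be nondecreasing, concave, piecewise linear and eventually constant, given by their breakpoints.*

*(a) A randomized polynomial-time algorithm returns a policy with $K$ revisions whose expected net present value is at least half the optimum.*

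*(b) For every $\varepsilon>0$, approximation within $1/2+\varepsilon$ is NP-hard. This holds even if the price is the same at all nodes and the benefit at node $n$ is $w_n\min(X,1)$.*

*The ratio $1/2$ and the hardness of $1/2+\varepsilon$ also hold for selecting $K$ dates at which stopping is allowed, in an optimal stopping problem with nonnegative rewards on an explicit tree.*

## 5. Solution Methodology

### 5.1. A Simulation-Based Algorithm

We build a distribution over dates and plans for each resource, and then sample the resources independently. Independent sampling can duplicate capacity, so we divide all sampled plans by an integer $L$. The plans are chosen to anticipate this division.

There are $I+1$ *agents*. Agent $0$ makes the acquisitions fixed at the outset. It has one *epoch*, in period 1, with feasible set $[0,\bar x]^{I\times T}$. Agent $i\ge1$ has an epoch $(i,t)$ in each period $t$. Its feasible set is the part of this box supported on resource $i$ and periods $t,\dots,T$. Write $t(e)$ for the period of epoch $e$ and $D_e$ for its feasible set. Order the epochs by period, breaking ties arbitrarily. A *plan* for $e$ is an $\mathcal F_{t(e)}$-measurable element of $D_e$.

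The algorithm makes $P$ passes, where $P$ is a multiple of $K$. Put $h=K/P$. Let $Z_j$ be a sum of $j$ independent geometric variables on $\{0,1,\dots\}$, each with mean $h$. Define
$$
g_\ell(x)=\ell F(x/\ell),\qquad
\alpha_{p\ell}=\mathbb P(Z_{P+1-p}=L-\ell),\qquad
\Phi_p=\sum_{\ell=1}^L\alpha_{p\ell}\,g_\ell .
$$

Pass $p$ produces plans $z^p_e$ and probabilities $y^p_e$ that sum to one over each agent's epochs. Let $\chi^p_e$ be independent Bernoulli variables with means $hy^p_e$, independent of the scenario. Set $W_0=0$ and
$$
W_p=W_{p-1}+\sum_e\chi^p_ez^p_e,\qquad
W_{p,e}=W_{p-1}+\sum_{e'<e}\chi^p_{e'}z^p_{e'} .
$$
These schedules are used only inside simulations. The *surplus* of $z\in D_e$ in pass $p$ is
$$
R_e(z)=\Phi_p(W_{p,e}+z)-\Phi_p(W_{p,e})-c(z).
$$

**Algorithm 1 (Scaled-Greedy).** The number of iterations $M$ is specified in Appendix A.1.

1. For $p=1,\dots,P$, start with uniform probabilities $y$ and perform $M$ rounds of steps (a) and (b).
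   - (a) Draw and store a fresh seed for each epoch. In the order of the epochs, define $z_e$ at any history as the result of $M$ projected stochastic supergradient steps for $\max_{z\in D_e}\mathbb E[R_e(z)\mid\mathcal F_{t(e)}]$, run with that seed.
   - (b) Simulate a fresh scenario and fresh variables $\chi$. Update each agent's probabilities by exponential weights, with payoffs $R_e(z_e)$.

   Keep the probabilities and plans used in one uniformly random round as $(y^p,z^p)$.
2. Divide the passes into $K$ equal groups. Independently for each agent and group, select one pair $(p,e)$, with probability $hy^p_e$.
3. Announce the periods of the selected epochs as revision dates. Let $\hat x$ be the sum of the selected plans, divided by $L$.

A plan is stored through its seeds and is evaluated only when needed.

**Proposition 2.** *Under Assumptions 1 and 2, Algorithm 1 returns a policy with $K$ revisions such that*
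$$
\mathbb EN(\hat x)\ge\frac{B(x^*)\,\mathbb E\min(Z_P,L)-K\,C(x^*)}{L}-\eta
$$
*for every adaptive two-stage policy $x^*\le\bar x$. Construction and execution take time $Q^P$, where $Q$ is polynomial in $I,T,L,P$ and $\Lambda\bar x/\eta$. On an explicit tree, they take time polynomial in $Q$ and the tree size.*

With $K=P=1$ there is no nested simulation, and $\mathbb E\min(Z_1,L)=1-2^{-L}$. If $x^*$ has margin at least $m$, the ratio is at least $(1-2^{-L}/m)/L$, up to $\eta$. Taking $L=\lceil\log_2(2/m)\rceil$ gives at least $1/(2L)$. Thus one pass is within a factor $O(\log\log(1/m))$ of the threshold as $m\to0$.

### 5.2. A Linear Program for a Single Resource

Let $0=b_0<\dots<b_J$ contain the breakpoints of all the benefit functions. Let $f'_{jt}$ be the slope of $f_t$ on *layer* $j$, the interval $(b_{j-1},b_j)$. Define
$$
\Delta_{jt}=\sum_{s\ge t}f'_{js}-a_t,\qquad
r_{jn}=\max_{t\ge t_n}\mathbb E[\Delta_{jt}\mid n].
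$$
Thus $r_{jn}$ is the best unit profit from committing at node $n$ to an installation period for layer $j$. Consider the linear program
$$
\begin{aligned}
\max_{u,y\ge0}\quad&\sum_j(b_j-b_{j-1})\sum_np_nr_{jn}u_{jn}\\
\text{s.t.}\quad&\sum_{n'\in\mathcal P(n)}u_{jn'}\le1\quad\forall j,n,\\
&u_{jn}\le y_{t_n}\quad\forall j,\ \forall n\text{ with }t_n\ge2,\qquad \sum_{t=2}^Ty_t=K.
\end{aligned}\tag{2}
$$

**Algorithm 2 (Layer-Round).** Solve (2). Draw $K$ dates independently from the distribution $y/K$. Solve the linear program for the best policy with these dates.

## 6. Conclusion

We have determined how well announced revision dates can be optimized for substitutable resources, in terms of the margin, and for a single resource. In the first case, a simulator suffices to match a hardness bound that holds even when the whole tree is given. The results are worst-case guarantees, and we have not tested the algorithms numerically. It remains open whether the dependence on $\varepsilon$ in Theorem 1 can be made polynomial under simulation access. It is also open whether a fixed merit order permits a ratio independent of the margin.

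## Appendix A. Proofs of the Guarantees

We use two standard results.

- **Stochastic approximation** (Nemirovski et al. 2009). Consider a concave function on a box of diameter $D$, with unbiased supergradients of norm at most $G$. With step size $D/(G\sqrt M)$, the average of $M$ projected iterates has expected suboptimality at most $DG/\sqrt M$.
- **Exponential weights** (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Consider at most $T$ actions and any sequence of $M$ payoff vectors with entries in $[-H,H]$. With the appropriate learning rate, the average weighted payoff is at least that of any fixed action minus $H\sqrt{2\ln T/M}$.

### A.1. Proof of Proposition 2

Put $H=IT^2\Lambda\bar x$, $\delta=\eta/(2K(I+1))$ and $M=\lceil(1+2\ln T)H^2/\delta^2\rceil$.

Each $g_\ell$ and each $\Phi_p$ has the properties in Assumption 1. Their supergradients have entries in $[0,T\Lambda]$, since $\sum_\ell\alpha_{p\ell}\le1$. Hence $|R_e|\le H$ on $D_e$, and $DG\le H$ in step 1(a). Both errors above are therefore at most $\delta$.

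Write $B=B(x^*)$ and $C=C(x^*)$. Decompose $x^*=\sum_{i=0}^Iz_i^*$. Here $z_0^*$ contains all acquisitions made before the revision dates, and $z_i^*$ contains the remaining acquisitions of resource $i$. Each $z_i^*$ is a plan for some epoch $e_i^*$ of agent $i$.

**Step 1: progress in one pass.** Fix the earlier passes, and the probabilities and seeds of one round of pass $p$. The variable $\chi^p_e$ is independent of $R_e(z_e)$, which depends only on the scenario and on earlier Bernoulli variables. Telescoping over the epochs gives
$$
\mathbb E\big[\Phi_p(W_p)-\Phi_p(W_{p-1})-c(W_p-W_{p-1})\big]=h\sum_ey_e\,\mathbb ER_e(z_e). \tag{3}
$$

From now on, expectations also include all randomness of the algorithm. The payoffs in step 1(b) are conditionally unbiased, and the retained round is uniform. The regret bound therefore gives, for each agent $i$,
$$
\mathbb E\sum_{e\text{ of }i}y^p_eR_e(z^p_e)\ge\mathbb ER_{e_i^*}(z^p_{e_i^*})-\delta .
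$$
In each round, the seed of an epoch is independent of everything that defines its objective. Apply the stochastic approximation bound at each history, and then use diminishing increments with $W_{p,e}\le W_p$. This gives
$$
\mathbb ER_{e_i^*}(z^p_{e_i^*})\ge\mathbb ER_{e_i^*}(z_i^*)-\delta
\ge\mathbb E\big[\Phi_p(W_p+z_i^*)-\Phi_p(W_p)-c(z_i^*)\big]-\delta .
$$
The sum of these increments of $\Phi_p$ over $i$ is at least the increment from adding all of $x^*$. Thus the expectation of the left side of (3) is at least
$$
h\,\mathbb E\big[\Phi_p(W_p+x^*)-\Phi_p(W_p)\big]-hC-\eta/P. \tag{4}
$$

**Step 2: coupling the scales.** Put $g_0=0$. For $w,x\ge0$,
$$
g_\ell(w+x)\ge g_{\ell-1}(w)+F(x). \tag{5}
$$
For $\ell=1$ this is monotonicity. For $\ell\ge2$ it is concavity, applied to
$$
\frac{w+x}{\ell}=\frac{\ell-1}{\ell}\cdot\frac{w}{\ell-1}+\frac1\ell\,x .
$$

The generating function of $Z_j$ is $(1+h-hs)^{-j}$. Hence
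$$
\mathbb P(Z_{j-1}=k)=(1+h)\,\mathbb P(Z_j=k)-h\,\mathbb P(Z_j=k-1). \tag{6}
$$
It follows that $\alpha_{p+1,\ell}=(1+h)\alpha_{p\ell}-h\alpha_{p,\ell+1}$, where $\alpha_{p,L+1}=0$. Equivalently,
$$
\Phi_{p+1}=(1+h)\Phi_p-h\sum_{\ell=1}^L\alpha_{p\ell}\,g_{\ell-1},\qquad \Phi_{P+1}=g_L .
$$
Substitute (5) into (4) and rearrange:
$$
\mathbb E\big[\Phi_{p+1}(W_p)-\Phi_p(W_{p-1})-c(W_p-W_{p-1})\big]
\ge hB\,\mathbb P(Z_{P+1-p}<L)-hC-\eta/P .
$$
Multiplying (6) by $\min(k,L)$ and summing over $k$ gives
$$
\mathbb E\min(Z_j,L)-\mathbb E\min(Z_{j-1},L)=h\,\mathbb P(Z_j<L).
$$
Both sides therefore telescope over $p$, and
$$
\mathbb E\big[g_L(W_P)-c(W_P)\big]\ge B\,\mathbb E\min(Z_P,L)-KC-\eta. \tag{7}
$$

**Step 3: selecting the dates.** Fix the passes and the scenario. For one agent and one group, the probabilities $q_j=hy^p_e$ of its plans $z_j$ sum to one. For any $w\ge0$, diminishing increments give
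$$
\mathbb E\,g_L\Big(w+\sum_j\chi_jz_j\Big)\le g_L(w)+\sum_jq_j\big(g_L(w+z_j)-g_L(w)\big)=\sum_jq_j\,g_L(w+z_j).
$$
Replacing the independent Bernoulli variables by exactly one selection therefore does not lower $\mathbb Eg_L$. It also preserves the expected cost. Make this replacement for every agent and group in turn. The result has the distribution of $L\hat x$, so $L\,\mathbb EN(\hat x)$ is at least the left side of (7).

Each resource receives $K$ plans in addition to those of agent 0. Each such plan is zero before its date and is measurable at that date. Thus $\hat x$ has $K$ revisions.

**Step 4: running time.** Let $\tau_p$ be the time needed to evaluate all plans of the first $p$ passes along one scenario. A supergradient step for $z^p_e$ draws a continuation of the history and evaluates the earlier passes along it. The earlier plans of pass $p$ depend only on the history up to $t(e)$, so they are already known. Hence
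$$
\tau_p\le\tau_{p-1}+(IT+1)M\big(\tau_{p-1}+\mathrm{poly}(I,T,L,P)\big).
$$
The construction requires $MP$ such evaluations. Execution requires one, carried out as the history unfolds. On an explicit tree, we instead store each plan at every node, which removes the recursion. ∎

### A.2. Proof of Theorem 1

Let $\psi(k)=\min(k,L)$ and $d=\psi(k+1)-\psi(k)\in\{0,1\}$. Monotonicity and concavity give
$$
\mathbb E\psi(k+Z_1)\ge\psi(k)+\frac{hd}{1+h},\qquad
\mathbb E\psi(k+\Pi_h)\le\psi(k)+hd .
$$
Replacing the $P$ geometric summands by Poisson summands, one at a time, yields
$$
\mathbb E\min(Z_P,L)\ge\mathbb E\min(\Pi_K,L)-K^2/P .
$$

Take $P=K\lceil K/\varepsilon\rceil$, and run Algorithm 1 for every $L\le\lceil KH/\eta\rceil$. Since $B(x^*)\le H$, each remaining term in the supremum defining $\Psi_K$ is at most $\eta$. Add the zero policy as a candidate to cover these terms.

Along every scenario, each candidate has net profit in $[-2KH,2KH]$. Polynomially many simulations therefore estimate all the candidates with expected maximum error at most $\eta$. Return the one with the best estimate. The total additive loss is at most $3\eta$, and we rescale $\eta$. ∎

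### A.3. Proof of Corollary 1

We have $\Psi_1(1,1-m)=m\rho(m)$. Moreover, $\Psi_1$ is positively homogeneous and $\rho$ is nondecreasing. Part (a) follows from Theorem 1 with accuracy $\varepsilon m$.

For (b), adding the same nonnegative number to both arguments cannot increase $\Psi_1$, because $\mathbb E\min(s\Pi_1,1)\le s$. Since $B(x^*)\le V_0$, we obtain
$$
\Psi_1\big(B(x^*),C(x^*)\big)\ge\Psi_1(V_0,V^{ATS}).
$$
Also, $\kappa-\Psi_1(\kappa,1)$ is nondecreasing in $\kappa$. Now apply Theorem 1 with accuracy $\varepsilon/\kappa$. The concave function of $s$ that defines $\Psi_1(\kappa,1)$ has slope $\kappa/e-1$ on $(1/2,1)$. For $\kappa\ge e$ it is maximized at $s=1$, which gives the stated formula.

Tightness follows from Theorem 2 with $\gamma=1-m$ and with $\gamma=1/\kappa$. Policies can be evaluated exactly on those instances, and $N\le1$. A better expected ratio would therefore distinguish the two cases with constant probability.

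Finally, $\mathbf 1\{k=L+1\}\le(k-L)^+\le\binom{k}{L+1}$ gives
$$
\frac1{e\,(L+1)!}\le\mathbb E(\Pi_1-L)^+\le\frac1{(L+1)!}.
$$
Let $L_0$ be the least integer with $(L_0+1)!\ge1/m$, and suppose $L_0\ge3$. The term $L=L_0+1$ in (1) is at least $1/(L_0+2)$, while the terms with $L\le L_0-2$ are negative. Hence $1/(L_0+2)\le\rho(m)\le1/(L_0-1)$. Stirling's formula completes the proof. ∎

### A.4. Proof of Theorem 3(a)

**The linear program is a relaxation.** Take a policy with dates $S$. For each level $\nu\ge0$, let $\tau_\nu$ be the first period in which cumulative capacity exceeds $\nu$. Integrating benefits and costs over the levels gives
$$
N(x)\le\sum_j\int_{b_{j-1}}^{b_j}\mathbb E\big[\Delta_{j\tau_\nu}\mathbf 1\{\tau_\nu<\infty\}\big]\,d\nu, \tag{8}
$$
since levels above $b_J$ contribute only cost.

The event $\{\tau_\nu=t\}$ is determined at the last date $s\le t$ in $S\cup\{1\}$. Say that level $\nu$ is committed at the corresponding node $n$ of period $s$. Its conditional profit there is at most $r_{jn}$, and it is committed at most once on each path. Let $u_{jn}$ be the fraction of layer $j$ committed at $n$. Let $y$ be the indicator of $S$, increased if necessary to have sum $K$. This solution is feasible for (2) and has value at least $N(x)$.

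**Rounding.** Take an optimal solution of (2). Fix a layer and omit its index. Denote the root by 1, put $U_n=\sum_{n'\in\mathcal P(n)}u_{n'}$, and define $\beta_n\in[0,1)$ by
$$
(1-u_1/2)(1-\beta_n)^K=1-U_n/2 .
$$
Then $\beta_1=0$, and $\beta$ is nondecreasing along paths. On $[0,\beta_n]$, the left side is at least $1/2$, so its slope in $\beta$ has absolute value at least $K/2$. Consequently,
$$
\beta_n-\beta_{n^-}\le u_n/K\le y_{t_n}/K .
$$

Generate a signal at the root with probability $u_1/2$. Each of the $K$ draws, if its date is $t_n$, generates a signal at node $n$ with probability $K(\beta_n-\beta_{n^-})/y_{t_n}$. All these coins are independent.

On any scenario through $n$, a given draw has signaled by node $n$ with probability $\beta_n$. Thus no signal has occurred by $n$ with probability $1-U_n/2$. The first signal therefore occurs at $n$ with probability exactly $u_n/2$, whatever the continuation of the scenario.

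At the first signal, commit to acquiring the whole layer in a period that attains $r_{jn}$. Do this for every layer, using the same $K$ dates. By concavity, the benefit of the installed capacity is at least the sum of slope times width over the installed layers. The expected net present value is therefore at least half the value of (2).

Once the coins are fixed, this is a policy with the drawn dates, so Algorithm 2 does at least as well. For optimal stopping, use one layer of unit width, with $r_n$ equal to the reward. ∎

## Appendix B. Proofs of Hardness

### B.1. Encoding Choices as Revision Dates

Suppose we are given a random *context* $\theta$, sets of labels $E_i(\theta)\subseteq\{1,\dots,A\}$, and a random set $\Gamma$ of usable resources whose distribution depends on $\theta$. Let $c_0\ge0$ and $w>0$. We construct a generation expansion instance with $T=A+3$.

- Period 2 reveals $\theta$.
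- In each period $2+\sigma$, for $\sigma=1,\dots,A$, a project that is still live is cancelled with probability $1/2$.
- Period $A+3$ reveals $\Gamma$. A live project then has demand 1 and penalty $2^Aw$. Resources in $\Gamma$ operate for free, and the others operate at the penalty cost. There is no other demand.
- At a live node of period $2+\sigma$, resource $i$ has price $2^\sigma c_0$ if $\sigma\in E_i(\theta)$. All other prices equal the *full price* $2^{A+1}w$.

Here $V_0=w$. Call resource $i$ *available* in context $\theta$ if $2+\sigma\in S_i$ for some $\sigma\in E_i(\theta)$.

**Lemma 1.** *For given revision dates, the optimal net present value is*
$$
\mathbb E_\theta\max\Big\{w\,\mathbb E_\Gamma\min\Big(1,\sum_{i\in\Gamma}X_i\Big)-c_0\sum_iX_i\ :\ X\ge0\text{ supported on the available resources}\Big\}.
$$

*Proof.* A unit of capacity yields a benefit of at most $2^Aw$. Suppose an acquisition for period $2+\sigma$ is decided in an earlier period. It pays the full price with conditional probability at least $1/2$, so deleting it does not lower $N$. The same holds for an acquisition that is certain to pay the full price.

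What remains are acquisitions of available resources at live nodes, made on their revision dates. Given $\theta$, the live node of period $2+\sigma$ is reached with probability $2^{-\sigma}$, so the expected unit cost is $c_0$. The demand occurs with probability $2^{-A}$. This gives the formula. ∎

### B.2. Proof of Proposition 1

Take a 3-SAT formula with $J$ clauses. Use one resource per variable, with $A=2$ labels representing true and false. The context is a uniformly random clause, and $E_i(\theta)$ contains the values of variable $i$ that satisfy it. All resources are usable, and $c_0=0$. The dates can make some resource available in every context if and only if the formula is satisfiable.

In both parts we add a resource 0 that has the full price except at the root. The deletion argument of Lemma 1 still applies.

For (a), let $w=J$, and let resource 0 be usable with root price 1. Then $V^{TS}=1$. If the formula is satisfiable, $V^{ATS}=0$. Otherwise, some context of probability $1/J$ can use only resource 0. The total cost is then at least $X_0+(1-X_0)^+\ge1$.

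For (b), let $w=1$, and give resource 0 the root price $1-1/(2J)$. Replace the benefit at live leaves by $2^A\min(1,X_0,\sum_{i\ge1}X_i)$. If the formula is satisfiable, $N=1/(2J)$ is attainable. Otherwise, the expected benefit is at most $(1-1/J)X_0$, so $N\le0$. ∎

### B.3. Label Cover

A Label Cover instance consists of a biregular bipartite graph on $(\mathcal U,\mathcal V)$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling $\lambda$ satisfies the edge $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. We use the following theorem (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form).

*For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied (yes-instances) from those in which at most a fraction $\delta$ can be satisfied (no-instances).*

**Lemma 2.** *In a no-instance, let $\mathcal L$ and $\mathcal L'$ each assign at most $b$ labels to every vertex of $\mathcal U$. Choose $v$ uniformly, and choose neighbors $u,u'$ of $v$ independently and uniformly. Then*
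$$
\mathbb P\big(\pi_{uv}(\mathcal L(u))\cap\pi_{u'v}(\mathcal L'(u'))\ne\emptyset\big)\le b^2\delta .
$$

*Proof.* By a union bound, it suffices to consider single labels $\lambda(u)$ and $\lambda'(u')$. Label $\mathcal U$ by $\lambda$. Label each $v$ by $\pi_{u'v}(\lambda'(u'))$ for a random neighbor $u'$. The probability of agreement is the expected fraction of satisfied edges, which is at most $\delta$. ∎

### B.4. Proof of Theorem 2

Write $[k]=\{1,\dots,k\}$. We will choose a large integer $k$, then a large integer $q$, and then a small $\delta$.

Apply Section B.1 with label set $\Sigma$, $w=1$ and $c_0=\gamma/k$. The resources are the triples $(j,\zeta,u)\in[k]\times[q]\times\mathcal U$. A context consists of:

- a uniform vertex $v\in\mathcal V$;
- independent uniform neighbors $u_{j\zeta}$ of $v$, one for each $(j,\zeta)\in[k]\times[q]$;
- an independent uniform function $\varphi:\Sigma'\to[q]$.

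For the resource $i=(j,\zeta,u)$, set
$$
E_i(\theta)=\{\sigma:\varphi(\pi_{uv}(\sigma))=\zeta\}\quad\text{if }u=u_{j\zeta},
$$
and $E_i(\theta)=\emptyset$ otherwise. To define $\Gamma$, draw $\omega$ uniformly from $[k]^q$, and call $(j,\zeta,u)$ usable if $\omega_\zeta=j$. The tree has polynomial size, and $T$ and $\Lambda$ are constants.

**Yes-instances.** Let $\lambda$ satisfy all edges, and revise resource $(j,\zeta,u)$ in period $2+\lambda(u)$. In each context, exactly $k$ resources are available. They have $\zeta=\varphi(\lambda(v))$, and there is one for each $j$. Exactly one of them is usable. Acquiring one unit of each gives $B=1$ and $C=\gamma$.

This policy is optimal. In Lemma 1, a total acquisition of $k\nu$ units costs $\gamma\nu$ and yields a benefit of at most $\min(1,\nu)$.

**No-instances.** Give each resource at most $K$ dates, and hence at most $K$ labels. By Lemma 2, the projected label sets of the $kq$ resources $(j,\zeta,u_{j\zeta})$ are pairwise disjoint, except with probability $(kq)^2K^2\delta$.

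Condition on $v$ and the neighbors, and suppose these sets are disjoint. Over the choice of $\varphi$, the resources are then available independently, each with probability at most $K/q$. This has two consequences.

- Two available resources share a value of $\zeta$ with probability at most $k^2K^2/q$.
- The number of available resources has mean and variance at most $kK$. By Chebyshev's inequality, it exceeds $n_k=\lfloor kK+k^{2/3}\rfloor$ with probability at most $Kk^{-1/3}$.

Outside these events, at most $n_k$ resources are available, and they are usable independently with probability $1/k$. Adding such resources until there are $n_k$ can only raise the maximum in Lemma 1. Its objective is then symmetric and concave, so it is maximized by acquiring a common amount $s\in[0,1]$ of each. The value of the context is therefore at most
$$
\max_{0\le s\le1}\Big\{\mathbb E\min\big(1,\,s\,\mathrm{Bin}(n_k,1/k)\big)-\gamma s\,n_k/k\Big\}.
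$$
As $k\to\infty$, we have $n_k/k\to K$, and the binomial variable converges to $\Pi_K$ in total variation. The maximum thus converges to $\Psi_K(1,\gamma)$.

Every context has value at most 1. Consequently,
$$
N\le\Psi_K(1,\gamma)+o_k(1)+Kk^{-1/3}+\frac{k^2K^2}{q}+(kq)^2K^2\delta .
$$
Choosing $k$, $q$ and $\delta$ in this order makes the error at most $\varepsilon$. ∎

### B.5. Proof of Theorem 3(b)

**Step 1: choosing exercise dates.** Take a Label Cover instance with $|\mathcal U|\ge2$, and integers $q$ and $R$. We construct a stopping problem with reward 0 at the root.

- Period 2 reveals a uniform $v\in\mathcal V$ and a uniform function $\varphi:\Sigma'\to[q]$. Its reward is 1.
- Period 3 reveals a uniform position $j\in[R]$ and a tuple $\mathbf u\in\mathcal U^R$. The entry $u_j$ is a uniform neighbor of $v$, and the other entries are independent and uniform. Its reward is 0.
- There is one further period for each pair $(\mathbf u',\boldsymbol\sigma)\in\mathcal U^R\times\Sigma^R$. Its reward is $q$ if $\mathbf u'=\mathbf u$ and $\varphi(\pi_{u_jv}(\sigma_j))=1$, and 0 otherwise.

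Put $K=|\mathcal U|^R+1$. Let $\mathrm{val}(S)$ be the optimal expected reward when stopping is allowed only at the dates in $S$.

In a yes-instance, select period 2 and, for each tuple, the period given by its correct labels. Wait for the reward $q$ if $\varphi(\lambda(v))=1$, and stop in period 2 otherwise. This gives $\mathrm{val}(S)\ge2-1/q$.

In a no-instance, a set $S$ of at most $K$ dates assigns a list $\mathcal L(\mathbf u)\subseteq\Sigma^R$ to each tuple. Put $b(\mathbf u)=\min(|\mathcal L(\mathbf u)|,q)$. By biregularity, $\mathbf u$ is uniform, so $\mathbb Eb\le K/|\mathcal U|^R\le1+2^{-R}$. Define
$$
Y=\begin{cases}q&\text{if }|\mathcal L(\mathbf u)|>q,\\[2pt]
q\,\big|\{\boldsymbol\sigma\in\mathcal L(\mathbf u):\varphi(\pi_{u_jv}(\sigma_j))=1\}\big|&\text{otherwise.}\end{cases}
$$
Then $Y\le q^2$, and $Y$ bounds the reward obtainable after period 2. Its mean over $\varphi$ is $b(\mathbf u)$. With $\mu=\mathbb E[Y\mid v,\varphi]$, we obtain
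$$
\mathrm{val}(S)\le\mathbb E\max(1,\mu)\le1+2^{-R}+\sqrt{\operatorname{Var}\mu}. \tag{9}
$$

To bound the variance, draw $(j',\mathbf u',Y')$ as an independent copy given $(v,\varphi)$, so that $\mathbb E\mu^2=\mathbb EYY'$. The mean of $YY'$ over $\varphi$ equals $b(\mathbf u)b(\mathbf u')$, unless both lists have size at most $q$ and their projections intersect. Condition on the two positions and on the other entries of the two tuples. Lemma 2 then bounds the probability of this exception by $q^2\delta$. Therefore
$$
\operatorname{Var}\mu\le\operatorname{Var}\big(\mathbb E[b(\mathbf u)\mid v]\big)+q^6\delta .
$$

For a uniform tuple, let $d_j(u)=\mathbb E[b(\mathbf u)\mid u_j=u]-\mathbb Eb$. These functions are projections of $b-\mathbb Eb$ onto mutually orthogonal subspaces. Hence $\sum_j\mathbb Ed_j^2\le\operatorname{Var}b\le q^2$. If $u$ denotes a uniform neighbor of $v$, then
$$
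\mathbb E[b(\mathbf u)\mid v]-\mathbb Eb=\frac1R\sum_{j=1}^R\mathbb E[d_j(u)\mid v].
$$
By Jensen's inequality, the second moment of this expression is at most $q^2/R$. Now (9) gives
$$
\mathrm{val}(S)\le1+2^{-R}+\sqrt{q^2/R+q^6\delta}.
$$
Choose $q$ large, and then $R$ large and $\delta$ small. The ratio between the two cases becomes arbitrarily close to $1/2$, and the tree has polynomial size.

**Step 2: from stopping to capacity expansion.** Let $r_n\in[0,q]$ be the rewards above. Fix a small $\xi>0$, and set the price to $a=q/\xi$ at every node. In each period after the first, cancel the project independently with probability $\xi$. All benefits vanish after cancellation.

At a live leaf, put $w_n=a+r_n$. At any other live node, put
$$
w_n=a+r_n-(1-\xi)\,\mathbb E[a+r_{n'}\mid n]\ \ge\ \xi a-q=0,
$$
where $n'$ is the next node in the original tree. By backward induction, the expected sum of the weights from a live node $n$ onward is $a+r_n$.

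There is a single layer, of unit width. Installing it at a live node $n$ has conditional profit $r_n$, and installing it after cancellation has profit $-a$. An installation decided in an earlier period has conditional profit at most $(1-\xi)(a+q)-a\le0$.

By (8), the optimal net present value with dates $S$ is therefore at most $\mathrm{val}(S)$. Following an optimal stopping rule while the project is live gives at least $(1-\xi T)\,\mathrm{val}(S)$. Taking $\xi$ to be a small constant divided by $T$ preserves the gap of Step 1 to any desired accuracy. ∎
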